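# The cost of Hamilton–Jacobi equations with Lipschitz data: exponent $d+O(1)$ for optimal control, $2d+O(1)$ in general

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of approximating within $\varepsilon$, in the sup-norm, the solution of a first order Hamilton–Jacobi equation with Lipschitz data in fixed dimension $d$, when the Hamiltonian is accessed by evaluations. For a finite horizon deterministic control problem without state constraints, we give a randomized method that is always correct and has expected cost $\tilde O(\varepsilon^{-d-3})$, while $\Omega(\varepsilon^{-d})$ evaluations are necessary. For general, possibly nonconvex, Hamiltonians, every algorithm needs $\Omega(\varepsilon^{-2d})$ evaluations, so the Lax–Friedrichs scheme is optimal up to a factor $\varepsilon^{-2}$. Our method also applies to control problems with discontinuous bounded data and an arbitrary bounded state constraint set. Given local upper envelopes of the data, it returns, at expected cost $\tilde O(\varepsilon^{-d-6})$, a function lying between the value minus $\varepsilon$ and the value of an $\varepsilon$-relaxed problem.

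## 1. Introduction

The subject of this paper is the problem

$$\text{maximize }\int_0^T\ell(x(s),u(s))\,ds+\phi(x(T))\tag{1a}$$

subject to

$$\dot x(s)=f(x(s),u(s)),\quad x(0)=x,\quad x(s)\in X,\quad u(s)\in U.\tag{1b}$$

Here $X\subset\mathbb R^d$, $U$ is a subset of a Euclidean space, $u$ is measurable, and $\phi$ takes values in $\mathbb R\cup\{-\infty\}$. We write $v^T(x)$ for the supremum, and $v=v^1$. When $X=\mathbb R^d$ and the data are bounded and Lipschitz, $v^t$ is the viscosity solution [6] of

$$\partial_tv^t=H(x,\nabla v^t),\qquad v^0=\phi,\tag{2}$$

with $H(x,p)=\sup_u\,\ell(x,u)+p\cdot f(x,u)$.

The map $\phi\mapsto v^t$ commutes with suprema and with the addition of constants. This *max-plus linearity*, observed by Maslov, fails for a general Hamiltonian in (2). Akian, Gaubert and Lakhoua [1] built a finite element method on it. For a class of semiconvex problems in dimension one, they stated an error of order $\sqrt{\Delta t}+\Delta x/\Delta t$, and noted that existing schemes have the same order. This raises the question whether control problems are intrinsically cheaper than general equations (2), and by how much.

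We answer this question for Lipschitz data, with $H$ and $\phi$ accessed by evaluations. The cost of a uniform error $\varepsilon$ on $[-1,1]^d$ is as follows.

| Lipschitz data on $\mathbb R^d$ | necessary | sufficient |
|---|---|---|
| control problem | $\Omega(\varepsilon^{-d})$, a standard bound | $\tilde O(\varepsilon^{-d-3})$, Theorem 8 |
| general Hamiltonian | $\Omega(\varepsilon^{-2d})$, Theorem 9 | $O(\varepsilon^{-2d-2})$, [11, 23] |

Up to an additive constant, the control structure thus halves the exponent. We also treat (1) for arbitrary bounded data and an arbitrary bounded set $X$, provided local upper envelopes of the data can be evaluated. The error is then measured by an $\varepsilon$-perturbation of the problem, and the cost is $\tilde O(\varepsilon^{-d-6})$ (Theorem 7). This covers state constraints and reachable sets.

For semiconvex value functions, the estimate of [1] was improved to $\Delta t+\Delta x/\Delta t$ in every dimension in [2]. This still calls for $\varepsilon^{-2d}$ elements. Grids at least as large are required by the estimates for monotone finite differences [11, 23], semi-Lagrangian schemes [13] and reachable sets [9]. The sharper interpolation term $\Delta x/\sqrt{\Delta t}$ of [12], combined with a first order time error, leads to $\varepsilon^{-3d/2}$ nodes. Better bounds are known under additional regularity or concavity assumptions [3, 4]. Lower bounds were obtained for approximation by quadratic elements in [15], and for discrete time problems in [7, 10]. We know of no earlier exponent $d+O(1)$ for general Lipschitz control problems in continuous time.

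The results are theoretical. The constants depend on $d$, we do not determine the additive constants in the exponents, and we report no experiments.

## 2. Preliminaries on relaxed problems and trigonometric polynomials

We write $|\cdot|$ for the max norm and for the induced distance on powers of $\mathbb T=\mathbb R/2\pi\mathbb Z$. The norms $|\cdot|_1$ and $|\cdot|_2$ are the usual ones. Unless otherwise stated, constants depend only on $d$ and on the bounds $M,L$ below, and $\tilde O$ hides powers of a logarithm. One *operation* is an arithmetic operation or comparison on reals, an integer part, an elementary function, a uniform random draw, or an evaluation of the data.

### 2.1. Relaxed problems

For $r>0$, set

$$F_r(x)=\overline{\mathrm{co}}\,\{(f,\ell)(x',u)\mid x'\in X,\ |x'-x|\le r,\ u\in U\}+[-r,r]^{d+1},$$

$$\phi_r(x)=r+\sup\{\phi(x')\mid x'\in X,\ |x'-x|\le r\}.$$

The set $F_r(x)$ may be empty. An *$r$-relaxed trajectory* is a pair $(x(\cdot),c(\cdot))$, with $x$ absolutely continuous and $c$ measurable, such that $(\dot x,c)\in F_r(x)$ almost everywhere. We denote by $v^{[r]}(x)$ the supremum of $\int_0^1c+\phi_r(x(1))$ over those starting at $x$. Clearly $v\le v^{[r]}$.

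We use the following assumptions, with $M,L\ge1$.

- **(H1)** Either $X\subset[-1,1]^d$, regarded as a subset of $\mathbb T^d$, or $X=\mathbb T^d$. The maps $f,\ell$ are Borel and bounded by $M$, and $|\phi|\le M$ wherever $\phi$ is finite.
- **(H2)** Given $x$ and $r$, one can evaluate $p\mapsto\max_{(b,c)\in F}(c+p\cdot b)$ for some compact convex set $F$ with $F_r(x)\subset F\subset F_{Lr}(x)$, where $\max\emptyset=-\infty$. One can also obtain a number between $\phi_r(x)$ and $\phi_{Lr}(x)$.
- **(H3)** $U$ is compact. The maps $f,\ell,\phi$ are defined for all $x$, continuous, bounded by $M$, and $M$-Lipschitz in $x$. One can evaluate $H$ and $\phi$.

**Lemma 1.** *Assume (H3).*

*(i) If $X$ is closed and the distance to $X$ can be evaluated, then (H2) holds with $L=2M+1$.*

*(ii) For every $r$-relaxed trajectory of duration at most $1$, there is a trajectory of $\dot x=f(x,u)$, not constrained to $X$, with the same initial point, whose state and accumulated reward differ from it by $O(r)$ at all times.*

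*Proof.* (i) If $\mathrm{dist}(x,X)>r$, return $-\infty$. Otherwise return $H(x,p)+(M+1)r(1+|p|_1)$ and $\phi(x)+(M+1)r$. The corresponding set $F$ is the $(M+1)r$-neighbourhood of $\mathrm{co}\,(f,\ell)(x,U)$. It lies between $F_r(x)$ and $F_{(2M+1)r}(x)$.

(ii) The pair $(\dot x,c)$ is within $(M+1)r$ of $\mathrm{co}\,(f,\ell)(x,U)$. By Filippov's theorem, a curve satisfying a Lipschitz differential inclusion with defect $O(r)$ is uniformly within $O(r)$ of a solution with the same initial point. By the Filippov–Ważewski theorem, solutions of the convexified inclusion are uniform limits of solutions of the original one. See [5, §10.4] for both. Apply them to the curve $(x,\int c)$. ∎

### 2.2. A positive kernel

From now on, $r$ is smaller than a suitable constant. Let $\mathcal T_N$ be the space of real trigonometric polynomials on $\mathbb T^{d+1}$ of degree at most $N$ in each variable. The *nodes* $y_j=(t_j,x_j)$ are the points of the grid of mesh $h=2\pi/(2N+1)$ through the origin. Times are represented in $(-\pi,\pi]$.

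We use three classical facts [25].

- The rectangle rule on the nodes is exact up to degree $2N$ in each variable.
- An element $g\in\mathcal T_N$ is parametrized by its nodal values, and $\|g\|_\infty=O(\log^{d+1}N)\max_j|g(y_j)|$.
- Each partial derivative of $g\in\mathcal T_N$ is bounded by $N\|g\|_\infty$ (Bernstein's inequality).

**Lemma 2.** *There are $N=O(r^{-1}\log\frac1r)$, with $h\le r$, and an even nonnegative $K\in\mathcal T_N$ of integral $1$, such that $K(y)\le r^{10}$ for $|y|>r$. For all $g\in\mathcal T_N$ and all $y$,*

$$K*g(y)=\sum_j\pi_j(y)g(y_j),\qquad \pi_j(y):=h^{d+1}K(y-y_j).\tag{3}$$

*In particular, the weights $\pi_j(y)$ are nonnegative and sum to $1$.*

*Proof.* Let $n=\lceil\pi/r\rceil$, $\beta=\lceil(d+6)\log_2\frac1r\rceil$ and $N=2\beta n$. The function

$$\kappa(t)=\Big(\frac{\sin((2n+1)t/2)}{(2n+1)\sin(t/2)}\Big)^{2\beta}$$

has degree $N$. It satisfies $0\le\kappa\le\kappa(0)=1$, and $\kappa(t)\le4^{-\beta}$ for $r\le|t|\le\pi$. By the rectangle rule, the product of $\kappa$ over the $d+1$ coordinates has integral at least $h^{d+1}$. Let $K$ be this product, normalized. Since $h\ge r^2$, we get $K(y)\le r^{2d+12}r^{-2d-2}$ for $|y|>r$. Formula (3) is the rectangle rule applied to $K(y-\cdot)g$. ∎

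## 3. The method

In this section we assume (H1) and (H2). We write $V(t,x)=v^{1-t}(x)$ for the value from time $t$ on.

### 3.1. Discrete supersolutions

Apply (H2) at $x_j$ with radius $2r$. Call $F^j$, $H^j$ and $\phi^j$ the resulting set, function and number. Define

$$J=\{j\mid -r\le t_j\le1+r,\ F^j\neq\emptyset\},\qquad J'=\{j\mid |t_j-1|\le r,\ \phi^j\ge-M\}.$$

The *residual* $\rho(\lambda)$ of $\lambda\in\mathcal T_N$ is the largest of the numbers

$$0,\qquad \partial_t\lambda(y_j)+H^j(\nabla_x\lambda(y_j))\quad(j\in J),\qquad \phi^j-\lambda(y_j)\quad(j\in J').\tag{4}$$

For a node $y_i$, put

$$\bar R_i(\lambda)=K*\lambda(y_i)+2\rho(\lambda).$$

**Lemma 3.** *Suppose that $\max_j|\lambda(y_j)|=O(1)$ and $t_i\in[0,1]$. Then $V(t_i,x)\le\bar R_i(\lambda)+r$ for all $x\in X$ with $|x-x_i|\le r$.*

*Proof.* Take an admissible trajectory on $[t_i,1]$, starting at $x$, with finite reward. Let $y(t)=(t,x(t)+x_i-x)$.

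If $|y_j-y(t)|\le r$, then $|x_j-x(t)|\le2r$. Hence $j\in J$ and $(f,\ell)(x(t),u(t))\in F^j$, so that

$$\ell(x(t),u(t))+\dot y(t)\cdot\nabla\lambda(y_j)\le\rho(\lambda).$$

At the other nodes the left side is $\tilde O(1/r)$, and their weights $\pi_j(y(t))$ add up to $O(r^{10})$. Averaging, and applying (3) to the derivatives of $\lambda$, we obtain for almost every $t$

$$\ell(x(t),u(t))+\frac d{dt}K*\lambda(y(t))\le\rho(\lambda)+\frac r2.$$

In the same way, the nodes within $r$ of $y(1)$ belong to $J'$ and satisfy $\phi^j\ge\phi(x(1))$. Therefore

$$\phi(x(1))-K*\lambda(y(1))\le\rho(\lambda)+\frac r2.$$

Integrate the first inequality and add the second. ∎

### 3.2. Flows and random walks

Lower bounds will come from dual objects. A *flow* $\nu$ consists of:

- nonnegative weights $(m_j)_{j\in J}$ and $(m'_j)_{j\in J'}$, of total sum at most $2$;
- for each $j\in J$, a pair $(b_j,c_j)$ within distance $r$ of $F^j$.

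For small $r$, the numbers $|b_j|,|c_j|$ ($j\in J$) and $|\phi^j|$ ($j\in J'$) are at most $2M$. With $\bar b_j=(1,b_j)$, define the affine functional

$$\mathcal L_\nu(g)=\sum_{j\in J}m_j\big(c_j+\bar b_j\cdot\nabla g(y_j)\big)+\sum_{j\in J'}m'_j\big(\phi^j-g(y_j)\big).$$

The method also takes an initial guess $\omega:\mathbb T^{d+1}\to[-7M,7M]$ and a radius $B\in[r,26M]$. These determine

$$\Omega=\{\lambda\in\mathcal T_N\mid |\lambda(y_j)-\omega(y_j)|\le B\ \text{for all }j\},\qquad \delta=\frac r{N^2B}.$$

Let $K_j(y)=K(y-y_j)$ if $|y-y_j|\le r$, and $K_j(y)=0$ otherwise. Put

$$\Sigma(y)=\sum_{j\in J}\frac{m_j}\delta K_j(y)+\sum_{j\in J'}m'_jK_j(y).$$

The *walk* of $\nu$ ends if it is at a point $y$ with $\Sigma(y)=0$. Otherwise it does one of the following:

- with probability $m_jK_j(y)/(\delta\Sigma(y))$, it collects the running reward $\delta c_j$ and moves to $y+\delta\bar b_j$;
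- with probability $m'_jK_j(y)/\Sigma(y)$, it collects $\phi^j$ and *terminates*.

The position is never rounded to the grid. Each move advances time by $\delta$, and moves start only at times in $[-2r,1+2r]$. So a walk makes at most $2/\delta$ moves, and its accumulated running reward stays in $[-4M,4M]$.

The *score* of a walk is the largest of the following numbers:

- for each visited point $y'$, including the first, the running reward accumulated up to $y'$ plus $\omega(y')$;
- the total reward, if the walk terminates.

We call $(\omega,B)$ *admissible* if $\omega$ is $B/(4r)$-Lipschitz, $\omega$ can be evaluated in $\tilde O(1)$ operations, and every walk of every flow, started at any $y$, has score at most $\omega(y)+B/2$. Every score is at most $6M$ when $\omega\equiv-7M$. Hence

$$\omega\equiv-7M,\qquad B=26M\tag{5}$$

is always admissible.

**Lemma 4.** *Let $(\omega,B)$ be admissible. Let $Q(y)$ be the expected score of the walk of $\nu$ from $y$, and let $g=K*Q$. Then $g\in\Omega$ and $\mathcal L_\nu(g)\le Cr$, where $C$ does not depend on $\omega$, $B$ or $\nu$.*

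*Proof.* We have $0\le Q-\omega\le B/2$. Since $\int K(y)|y|\,dy\le2r$, we also have $|K*\omega-\omega|\le B/2$. Thus $g\in\Omega$. Bernstein's inequality, applied to $K*(Q-\omega)$ and to the first derivatives of $K*\omega$, shows that the second derivatives of $g$ are $O(N^2B)$.

Conditioning on the first step gives, for every $y$,

$$\Sigma(y)Q(y)\ge\sum_{J}\frac{m_j}\delta K_j(y)\big(\delta c_j+Q(y+\delta\bar b_j)\big)+\sum_{J'}m'_jK_j(y)\phi^j.$$

Integrating over $\mathbb T^{d+1}$, we get

$$0\ge\sum_Jm_j\int K_j(y)\Big(c_j+\frac{Q(y+\delta\bar b_j)-Q(y)}\delta\Big)dy+\sum_{J'}m'_j\int K_j(y)\big(\phi^j-Q(y)\big)\,dy.$$

Replacing $K_j$ by $K(\cdot-y_j)$ changes the right side by $O(r^{10}/\delta)$, which is $O(r)$ because $\delta\ge r^4$. As $K$ is even, this yields

$$\sum_Jm_j\Big(c_j+\frac{g(y_j+\delta\bar b_j)-g(y_j)}\delta\Big)+\sum_{J'}m'_j\big(\phi^j-g(y_j)\big)\le O(r).$$

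Each difference quotient differs from $\bar b_j\cdot\nabla g(y_j)$ by $O(\delta N^2B)=O(r)$. ∎

### 3.3. Effective method

For a nonempty set $I$ of nodes, let $\mu_I(g)=|I|^{-1}\sum_{i\in I}K*g(y_i)$.

**Proposition 5.** *Let $(\omega,B)$ be admissible. In $\tilde O(B^2r^{-d-5})$ operations one can compute $\lambda\in\Omega$ and a flow $\nu$ such that*

$$\mu_I(\lambda)+2\rho(\lambda)\le\mu_I(g)+\mathcal L_\nu(g)+Cr\qquad\text{for all }g\in\Omega,\tag{6}$$

*where $C$ does not depend on $\omega$, $B$ or $I$.*

*Proof.* We first smooth the Hamiltonians. For $j\in J$, let

$$G^j(p)=\max_{(b,c)\in F^j}\Big(c+p\cdot b-\frac r2|b|_2^2\Big)=\min_q\Big(H^j(q)+\frac{|p-q|_2^2}{2r}\Big).\tag{7}$$

The equality is the minimax theorem. The function $G^j$ is convex, and $0\le H^j-G^j\le O(r)$. If $q$ is the minimizer, the maximizer is given by $b=(p-q)/r$ and $c=H^j(q)-q\cdot b$. Moreover $b=\nabla G^j(p)$, and this gradient is $1/r$-Lipschitz for $|\cdot|_2$.

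Let $\rho_\iota(\lambda)$ run over the numbers (4), with $G^j$ in place of $H^j$. Put $\eta=r/\log(3(2N+1)^{d+1})$ and

$$\Phi(\lambda)=\mu_I(\lambda)+2\eta\log\sum_\iota e^{\rho_\iota(\lambda)/\eta}.$$

This function is convex, and $\mu_I+2\rho\le\Phi+O(r)$.

To $\lambda$ we associate a flow $\nu$. Its weights are the numbers $2e^{\rho_\iota/\eta}/\sum_{\iota'}e^{\rho_{\iota'}/\eta}$, the weight of the term $0$ being discarded. Its pairs $(b_j,c_j)$ are the maximizers in (7) at $p=\nabla_x\lambda(y_j)$. The derivative $\Phi'(\lambda)$ is then the linear part of $\mu_I+\mathcal L_\nu$. The entropy of a probability vector is at most the logarithm of its length, so

$$\Phi(\lambda)\le\mu_I(\lambda)+\mathcal L_\nu(\lambda)+2r.$$

Consequently, (6) holds as soon as

$$\gamma(\lambda):=\max_{g\in\Omega}\Phi'(\lambda)(\lambda-g)\le r.$$

We reach this condition by the Frank–Wolfe iteration [14]. Along a segment of $\Omega$ parametrized by $[0,1]$, each $\rho_\iota$ has first derivative $\tilde O(B/r)$ and second derivative $\tilde O(B^2/r^3)$. The second derivative of $\Phi$ is at most $2\max_\iota(\rho_\iota')^2/\eta+2\max_\iota\rho_\iota''$. It is therefore at most some $\Lambda=\tilde O(B^2/r^3)$, which we take $\ge1$.

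Start from the interpolant of $\omega$, and let $\theta=r/\Lambda$. While $\gamma(\lambda)>r$, replace $\lambda$ by $\lambda+\theta(g-\lambda)$, where $g$ attains the maximum defining $\gamma(\lambda)$. Each step decreases $\Phi$ by at least

$$\theta\gamma-\frac{\theta^2\Lambda}2\ \ge\ \frac{\theta\gamma}2\ \ge\ \frac\theta2\max\big(r,\ \Phi(\lambda)-\min_\Omega\Phi\big),$$

where we used convexity. Initially $\Phi-\min_\Omega\Phi=\tilde O(1/r)$. This gap falls below $r$ within $O(\theta^{-1}\log\frac1r)$ steps, after which at most $2/\theta$ further steps are possible. The number of steps is thus $\tilde O(B^2r^{-4})$.

In nodal coordinates, $\Omega$ is a box, so $g$ is read from the signs of the gradient. Derivatives and convolutions are computed by fast Fourier transforms. Each minimization (7) is a strongly convex problem in fixed dimension, over a ball of radius $O(r)$. It can be solved to accuracy $r^a$, for any fixed $a$, with $\tilde O(1)$ operations and evaluations of $H^j$ [20]. One step therefore costs $\tilde O(r^{-d-1})$.

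For $a$ large enough, the resulting errors on $\Phi$, on $\gamma$, and on $\mathcal L_\nu$ over $\Omega$ are $O(r^{10})$. They are negligible beside the guaranteed decrease $\theta r/2\ge r^6$. The computed pairs lie within $r$ of $F^j$, as the definition of a flow allows. ∎

A *trial* at the node $y_i$ is a walk started at $y_i+\xi+\xi'$, where $\xi,\xi'$ are independent with density proportional to $K$ on $[-r,r]^{d+1}$. Its score $R_i$ satisfies $\mathbb ER_i=K*K*Q(y_i)+O(r^{10})$. Taking $g=K*Q$ in (6) and using Lemma 4, we obtain

$$\frac1{|I|}\sum_{i\in I}\big(\bar R_i(\lambda)-\mathbb ER_i\big)\le C_1r,\tag{8}$$

with a constant $C_1>0$ independent of $\omega$, $B$ and $I$.

This bound holds only on average. To make it uniform, we solve the problem again on the nodes where the two bounds have not yet met. Given a set $I_0$ of nodes with times in $[0,1]$, the method is the following.

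1. Set $I=I_0$.
2. Compute $\lambda$ and $\nu$ by Proposition 5.
3. Run one trial at each $i\in I$. If $R_i\ge\bar R_i(\lambda)-2C_1r$, record $R_i$ and remove $i$ from $I$.
4. If $I\ne\emptyset$, return to step 2.

### 3.4. Comparison with earlier methods

The method of [1, 2] marches in time and projects on a finite element space at every step. The projection errors are added, which produces the factor $1/\Delta t$. Here the whole space-time problem is solved at once, and the mesh only determines where the data are read. The scheme is not monotone. Max-plus finite elements will serve to store the recorded values and to pass them from one mesh to the next.

Several ingredients are classical. The duality between supersolutions and flows underlies [24, 18], and rates for its polynomial discretizations were obtained under regularity assumptions in [16, 22]. Enlarging the data before mollifying is Krylov's method of shaking the coefficients [17]. Reading a randomized policy from a flow goes back to [19], and the smoothing in Proposition 5 follows [21]. The role of the kernel $K$ and of the elimination loop is to obtain from these a uniform error $O(r)$ on a mesh that is finer than $r$ only by a logarithm.

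## 4. Error and complexity analysis

The following lemma controls one side of the error, and the cost.

**Lemma 6.** *Assume (H1) and (H2), and let $(\omega,B)$ be admissible. Every recorded score satisfies*

$$V(t_i,x)\le R_i+(2C_1+1)r\qquad\text{for }x\in X,\ |x-x_i|\le r.\tag{9}$$

*If $E\ge r$ is such that $\bar R_i(\lambda)-R_i\ge-E$ in every possible trial, then the expected cost of the method is $\tilde O(EB^2r^{-d-6})$.*

*Proof.* Inequality (9) follows from Lemma 3 and the rule in step 3.

Consider one round, conditionally on the previous ones. Let $Z=\bar R_i(\lambda)-R_i$ with $i$ uniform in $I$, and let $\alpha=\mathbb P(Z\le2C_1r)$. By (8),

$$C_1r\ge\mathbb EZ\ge2C_1r(1-\alpha)-E\alpha,$$

so $\alpha\ge C_1r/(2C_1r+E)$. The number $\alpha$ is the expected fraction of $I$ removed in the round. The expected size of $I$ therefore decreases geometrically, and the expected number of rounds is $O(\frac Er\log\frac1r)$.

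The vectors $\xi,\xi'$ can be drawn by rejection at expected cost $\tilde O(1)$, since $K\le h^{-d-1}$ and $r/h=\tilde O(1)$. A step of a walk involves only $\tilde O(1)$ nodes, so a trial costs $\tilde O(1/\delta)=\tilde O(Br^{-3})$. There are $\tilde O(r^{-d-1})$ trials in a round. Since $B\ge r$, their total cost is within the bound of Proposition 5. ∎

We first treat data without any regularity.

**Theorem 7.** *Assume (H1) and (H2). For small $\varepsilon>0$, a randomized algorithm of expected cost $\tilde O(\varepsilon^{-d-6})$ returns a function $\hat v$, constant on the cells of a grid with $\tilde O(\varepsilon^{-d})$ cells, which always satisfies*

$$v-\varepsilon\le\hat v\le v^{[\varepsilon]}\qquad\text{on }X.$$

*Proof.* Run the method with the pair (5) and $I_0=\{i\mid t_i=0\}$. By (3), $\bar R_i(\lambda)\ge-33M$, and we know that $R_i\le6M$. Lemma 6 with $E=39M$ gives the expected cost $\tilde O(r^{-d-6})$.

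For $x\in X$, let $x_i$ be a nearest node. Put $\hat v(x)=R_i$ if the recorded score exceeds $-3M$, and $\hat v(x)=-\infty$ otherwise.

If $R_i\le-3M$, then (9) gives $v(x)<-2M$. Finite values of $v$ are at least $-2M$, so $v(x)=-\infty$, and both inequalities hold.

If $R_i>-3M$, then (9) gives $v(x)-O(r)\le\hat v(x)$. The terms of the score that involve $\omega$ are at most $4M-7M$. Hence the walk terminated, and $R_i$ is its total reward. It started within $2r$ of $y_i$ and ended at a time within $2r$ of $1$, so its duration $\tau$ satisfies $|\tau-1|\le4r$.

Interpolate its positions linearly, translate the path so that it starts at $x$, and reparametrize it affinely over $[0,1]$. During a move of index $j$, the new path is within $5r$ of $x_j$. Its velocity and running reward are $\tau(b_j,c_j)$, which is within $(1+8M)r$ of $F^j\subset F_{2Lr}(x_j)$. It is thus a $Cr$-relaxed trajectory, with $C=2L+8M+5$. The terminal index satisfies $\phi^j\le\phi_{Cr}(x(1))$. Therefore $R_i\le v^{[Cr]}(x)$.

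It remains to take $r$ to be a small constant multiple of $\varepsilon$. ∎

For Lipschitz data, both $E$ and $B$ can be taken of order $r$. We use the *Lipschitz finite elements* of [1], in space-time. These are the functions $y\mapsto-a|y-y_i|$ with $a>0$.

**Theorem 8.** *Assume (H3) and $X=\mathbb R^d$. For small $\varepsilon>0$, a randomized algorithm of expected cost $\tilde O(\varepsilon^{-d-3})$ returns a max-plus linear combination $\hat V$ of Lipschitz finite elements which always satisfies*

$$V-\varepsilon\le\hat V\le V\qquad\text{on }[0,1]\times[-1,1]^d.$$

*Each value of $\hat V$ on this set can be computed in $\tilde O(1)$ operations.*

*Proof.* Trajectories from $[-1,1]^d$ stay in $[-1-M,1+M]^d$. After cutting off the data outside this cube and rescaling space, we may assume that $X=\mathbb T^d$, with a larger $M$. Then (H1) holds, and (H2) holds by Lemma 1. The function $V$ is $A$-Lipschitz on $[0,1]\times\mathbb T^d$ for a constant $A\ge1$ [6]. Let $\chi(t)=\min(|t|,1)$ and $\bar V(t,x)=V(\chi(t),x)$. This is an $A$-Lipschitz extension of $V$ to $\mathbb T^{d+1}$.

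We claim that if $\omega\le\bar V$, then

$$\text{every walk from }y\text{ has score at most }\bar V(y)+C_2r,\tag{10}$$

with $C_2$ independent of $\omega$ and $B$. Let $y'$ be a visited point. From the polygonal path joining $y$ to $y'$, remove the parts with time outside $[0,1]$, whose duration is $O(r)$. What remains is an $O(r)$-relaxed trajectory. By Lemma 1(ii) and the dynamic programming principle, the running reward up to $y'$ is at most $\bar V(y)-\bar V(y')+O(r)$. If the walk terminates at $y'$ with index $j$, then $|y'-y_j|\le r$ and $|t_j-1|\le r$, so

$$\phi^j\le\phi(x_j)+O(r)\le\bar V(y')+O(r).$$

Together with $\omega(y')\le\bar V(y')$, this proves (10).

Now run the method with $I_0=\{i\mid0\le t_i\le1\}$ and any admissible pair with $\omega\le\bar V$. By (10), every trial has $R_i\le V(y_i)+O(r)$. By Lemma 3, $\bar R_i(\lambda)\ge V(y_i)-r$. So Lemma 6 applies with $E=O(r)$. The expected cost is $\tilde O(B^2r^{-d-5})$, and the recorded scores satisfy $|R_i-V(y_i)|\le C_3r$, with $C_3$ independent of $\omega$ and $B$. Set

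$$\hat V(y)=\max_{i\in I_0}\big(R_i-C_3r-2A|y-y_i|\big).$$

On $[0,1]\times\mathbb T^d$, the term of index $i$ is at most $V(y)-A|y-y_i|$. The term of a nearest node is at least $V(y)-C_4r$, where $C_4=2C_3+3A$. Hence

$$V-C_4r\le\hat V\le V,$$

and only the $\tilde O(1)$ nodes within $C_4r/A$ of $y$ matter in the maximum.

We pass to $r'=r/2$ with

$$\omega(t,x)=\hat V(\chi(t),x),\qquad B=(4C_4+2C_2)r'.$$

Then $\bar V-2C_4r'\le\omega\le\bar V$. The Lipschitz constant of $\omega$ is at most $2A\le B/(4r')$. By (10), a walk from $y$ has score at most $\omega(y)+B/2$. So this pair is admissible for $r'$.

Start at a fixed small $r$ with the pair (5), which satisfies $\omega\le\bar V$, and halve $r$ until $C_4r\le\varepsilon$. The first level has constant expected cost. Each later level has $B=O(r)$ and expected cost $\tilde O(r^{-d-3})$. Summing over the levels gives the result. ∎

## 5. Lower bounds

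We now consider (2) for a general Hamiltonian. We assume that $\phi$ is $1$-Lipschitz and bounded by $1$, and that

$$|H(x,0)|\le1,\qquad|H(x,p)-H(x',p')|\le|p-p'|_1+(1+|p|_1)|x-x'|.\tag{11}$$

This class contains the control problems satisfying (H3) with $M=1$. On the whole class, the Lax–Friedrichs scheme with $\Delta t$ proportional to $\Delta x$ has error $O(\sqrt{\Delta x})$ [11, 23]. It therefore reaches accuracy $\varepsilon$ on $[-1,1]^d$ in $O(\varepsilon^{-2d-2})$ operations.

We say that a randomized algorithm *solves* a class of problems if, for each of them, it returns with probability at least $2/3$ a function within $\varepsilon$ of $v$ on $[-1,1]^d$. It may evaluate $H$ and $\phi$ adaptively, and its other computations are free.

**Theorem 9.** *Let $\varepsilon$ be small.*

*(i) An algorithm solving the class (11) makes, on some input, an expected number $\Omega(\varepsilon^{-2d})$ of evaluations of $H$.*

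*(ii) Fix $k\ge1$, and restrict the class to Hamiltonians whose partial derivatives in $p$ of orders $1,\dots,k$ are bounded by $1$. The bound is then $\Omega(\varepsilon^{-d(1+1/k)})$, with a constant depending on $k$.*

*(iii) An algorithm solving the control problems satisfying (H3), with $X=\mathbb R^d$, makes on some input an expected number $\Omega(\varepsilon^{-d})$ of evaluations.*

*Proof.* Part (i) follows from (ii) with $k=1$. To prove (ii), fix a smooth $\psi\ge0$ supported in $(-1,1)^d$, with $\psi(0)=\alpha>0$ and with all partial derivatives of orders $0,\dots,k$ bounded by $1$. Let $r=7\varepsilon/\alpha$, $\sigma=r^{1/k}$, and

$$\phi(x)=\mathrm{dist}(x,2r\mathbb Z^d).$$

For $a\in2r\mathbb Z^d\cap[-1,1]^d$ and $q\in2\sigma\mathbb Z^d$ with $|q|_1\le1/2$, define

$$H_{a,q}(x,p)=(r-|x-a|)_+\;\psi\Big(\frac{p-q}\sigma\Big).$$

These Hamiltonians belong to the class in (ii). There are $\Omega(r^{-d}\sigma^{-d})$ of them, and the sets $\{H_{a,q}\ne0\}$ are pairwise disjoint. For $H=0$, the solution is $\phi$, so $v(a)=0$.

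For $H=H_{a,q}$ and $0\le t\le1$, define $\underline v(x,t)=\phi(x)$ if $|x-a|\ge r$, and

$$\underline v(x,t)=\max\Big(\phi(x),\ q\cdot(x-a)+\frac{\alpha rt}3\Big)\qquad\text{if }|x-a|<r.$$

In this cube, $\phi(x)=|x-a|$ and $q\cdot(x-a)\le|x-a|/2$. The affine term can therefore attain the maximum only where $|x-a|\le2r/3$. In particular, $\underline v$ is Lipschitz, and $\underline v(\cdot,0)=\phi$.

Consider a smooth function touching $\underline v$ from above at a point with $0<t<1$. If $\underline v=\phi$ there, its time derivative is $0$, and $H_{a,q}\ge0$. Otherwise it has gradient $q$ and time derivative $\alpha r/3\le H_{a,q}(x,q)$. So $\underline v$ is a viscosity subsolution. The comparison principle gives

$$v(a)\ge\frac{\alpha r}3>2\varepsilon.$$

Run the algorithm on $H=0$ and on $H_{a,q}$ with the same random choices. With probability at least $1/3$, both outputs are correct, and hence different. This requires the run on $H=0$ to evaluate $H$ at a point of $\{H_{a,q}\ne0\}$. Summing over $(a,q)$ proves (ii).

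For (iii), take $f=0$, $\ell=0$ and $r=3\varepsilon$. Apply the same argument to $\phi=0$ and to the functions $(r-|x-a|)_+$, for $a\in2r\mathbb Z^d\cap[-1,1]^d$. ∎

The counting argument is the usual one for a hidden bump [20, 10]. What is specific to (2) is that each corner of the solution is sensitive to a whole $d$-dimensional set of momenta, and that $\varepsilon^{-d}$ corners can persist together. The bound concerns Hamiltonians accessed by evaluations. It leaves open the cost of differential games with a fixed finite number of actions.

## 6. Examples

**Example 10 (State constraints).** Assume (H3), and let $X\subset[-1,1]^d$ be a closed set whose distance function can be evaluated. Write $v_Y$ for the value with constraint set $Y$, and $X_\varepsilon$ for the $\varepsilon$-neighbourhood of $X$. Theorem 7 and Lemma 1 give, at expected cost $\tilde O(\varepsilon^{-d-6})$,

$$v_X-\varepsilon\le\hat v\le v_{X_\varepsilon}+\varepsilon\qquad\text{on }X.$$

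No controllability assumption is needed.

Suppose in addition that $X$ is the closure of a $C^2$ domain, and that at every boundary point some $f(x,u)$ points strictly inward. By [8], a trajectory that starts in $X$ and stays in $X_\varepsilon$ is then uniformly within $O(\varepsilon)$ of one that stays in $X$ and has the same initial point. Applying this to the system augmented by the accumulated reward, we get $v_{X_\varepsilon}\le v_X+O(\varepsilon)$ on $X$. Hence $|\hat v-v_X|=O(\varepsilon)$ on $X$.

**Example 11 (Reachable sets).** Let $f$ be as in (H3) and $\ell=0$, and assume that $H$ can be evaluated. Let $Y\subset[-1,1]^d$ be a closed target whose distance function can be evaluated. Let $\mathcal R$ be the set of points from which $Y$ can be reached at time $1$. Take $\phi=0$ on $Y$ and $\phi=-\infty$ elsewhere, and take $X=[-1-M,1+M]^d$. After rescaling, Theorem 7 gives

$$\mathcal R\subset\{x\in X\mid\hat v(x)>-\infty\}\subset\mathcal R+[-C\varepsilon,C\varepsilon]^d.$$

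To see the second inclusion, note that Lemma 1(ii) gives a trajectory from $x$ ending within $O(\varepsilon)$ of $Y$. Running its control backward from a nearest point of $Y$ leads to a point of $\mathcal R$ within $O(\varepsilon)$ of $x$. Reachable sets of Lipschitz control systems can thus be enclosed, with Hausdorff error $O(\varepsilon)$, at expected cost $\tilde O(\varepsilon^{-d-6})$.

## References

1. M. Akian, S. Gaubert, A. Lakhoua. A max-plus finite element method for solving finite horizon deterministic optimal control problems. MTNS 2004, arXiv:math/0404184.
2. M. Akian, S. Gaubert, A. Lakhoua. The max-plus finite element method for solving deterministic optimal control problems: basic properties and convergence analysis. *SIAM J. Control Optim.* 47 (2008).
3. M. Akian, S. Gaubert, S. Liu. An adaptive multi-level max-plus method for deterministic optimal control problems. arXiv:2304.10342.
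4. M. Akian, S. Liu. Convergence and error estimates of a semi-Lagrangian scheme for the minimum time problem. arXiv:2407.06969.
5. J.-P. Aubin, H. Frankowska. *Set-Valued Analysis*. Birkhäuser, 1990.
6. M. Bardi, I. Capuzzo-Dolcetta. *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations*. Birkhäuser, 1997.
7. D. Belomestny. The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076.
8. P. Bettiol, H. Frankowska, R. Vinter. $L^\infty$ estimates on trajectories confined to a closed subset. *J. Differential Equations* 252 (2012).
9. W.-J. Beyn, J. Rieger. Numerical fixed grid methods for differential inclusions. *Computing* 81 (2007).
10. C.-S. Chow, J. Tsitsiklis. The complexity of dynamic programming. *J. Complexity* 5 (1989).
11. M. Crandall, P.-L. Lions. Two approximations of solutions of Hamilton–Jacobi equations. *Math. Comp.* 43 (1984).
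12. K. Debrabant, E. Jakobsen. Semi-Lagrangian schemes for linear and fully non-linear diffusion equations. *Math. Comp.* 82 (2013).
13. M. Falcone. A numerical approach to the infinite horizon problem of deterministic control theory. *Appl. Math. Optim.* 15 (1987).
14. M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.* 3 (1956).
15. S. Gaubert, W. McEneaney, Z. Qu. Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms. CDC-ECC 2011, arXiv:1109.5241.
16. M. Korda, D. Henrion, C. Jones. Convergence rates of moment-sum-of-squares hierarchies for optimal control problems. arXiv:1609.02762.
17. N. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probab. Theory Related Fields* 117 (2000).
18. J.-B. Lasserre, D. Henrion, C. Prieur, E. Trélat. Nonlinear optimal control via occupation measures and LMI-relaxations. *SIAM J. Control Optim.* 47 (2008).
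19. A. Manne. Linear programming and sequential decisions. *Management Sci.* 6 (1960).
20. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
21. Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.* 103 (2005).
22. C. Schlosser, M. Tacchi, A. Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436.
23. P. Souganidis. Approximation schemes for viscosity solutions of Hamilton–Jacobi equations. *J. Differential Equations* 59 (1985).
24. R. Vinter. Convex duality and nonlinear optimal control. *SIAM J. Control Optim.* 31 (1993).
25. A. Zygmund. *Trigonometric Series*, 2nd ed. Cambridge University Press, 1959.
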